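# Spurious Granger causality from hidden change-points: the sharp limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A static model fitted across unnoticed change-points can report Granger causality from *y* to *x* although *y* never acts on *x*. We ask how large this artefact can be in a long recording fitted with a long history. It has a ceiling that depends only on the order *p* of the underlying model and on the shares $w_1,\dots,w_m$ of the noise energy in its *m* time windows. For first-order models with uncorrelated noises, the ceiling is $\log(4/3)$ for every $m\ge3$. For second-order models it is exactly $2\operatorname{arccosh}\sum_k\sqrt{w_k}$, so that at least $\cosh^2(F/2)$ windows are needed to explain away a causality *F*. For a single change-point we find the ceiling exactly at every order. For every even order and all weights we determine it to within $1/(p-1)$, and for every $p\ge2$ its largest value grows like $(2\lfloor p/2\rfloor-1)\log m$. The same ceilings apply when independent voxels are averaged over a region.

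## Introduction

Granger causality measures how much the past of one time series improves the prediction of another (Granger, 1969; Geweke, 1982). It is usually estimated from one static multivariate autoregressive (MVAR) model, even when the system changes during the recording. Luo et al. (2012) studied this practice in a time-varying (TV-MVAR) model, whose coefficients are constant between change-points. They introduced the average and cumulative Granger causalities and showed that the static estimate is a lower bound for both. Their analysis uses a first-order fit and assumes that the regressors have the same covariance at all times. In that setting, overlooking change-points can only hide an influence.

A change of coefficients, however, usually changes the covariances too. Then *y* can help a static model to predict *x* merely by carrying a trace of the current regime. Related artefacts are well documented. Aggregating heterogeneous units generically destroys one-way causality (Forni and Lippi, 1997). Downsampling, filtering and measurement noise can also distort it (Solo, 2015; Anderson et al., 2019; see Elvira, 2026, for a review). An aggregate is predicted no better from its own past than from the pasts of its components (Tiao and Guttman, 1980; Lütkepohl, 1984). These results show that artefacts occur, or give conditions that exclude them. We know of no result that gives their largest size for a given number of regimes.

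This paper has two aims:

(1) We determine how much Granger causality can be created by *m* windows, none of which contains any. The coupling from *x* to *y* and the dynamics of *y* are arbitrary, and the roots may be as close to the unit circle as one likes.

(2) We turn the answer into a sensitivity statement, in the spirit of Cornfield et al. (1959): how many hidden change-points must a sceptic postulate to explain away an observed causality?

We reduce both questions to maximising the geometric mean of a mixture of autoregressive spectra. The Results summarise the solution, and Appendices A to E contain the theorems and proofs. Two related extremal problems should be mentioned. Boyd (1992) bounded the norm of a factor of a polynomial, and his constant $1.7916\ldots$ reappears below as the growth rate for two windows. Ambrus et al. (2013) maximised the *minimum* of $\sum_k|z-z_k|^{-2}$ on the unit circle, whereas our problem concerns geometric means, with weights and real coefficients. The classical tools that we use are credited where they appear.

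## Materials and Methods

*TV-MVAR Models without Causal Influence*

Divide a recording of length *T* into $m\ge2$ windows, occupying fixed positive fractions $\ell_1,\dots,\ell_m$ of it. In window *k*, let

$$
\begin{aligned}
x^t&=\sum_{j=1}^p a_j(k)x^{t-j}+\sum_{j=1}^p b_j(k)y^{t-j}+n^t,\\
y^t&=\sum_{j=1}^p a'_j(k)x^{t-j}+\sum_{j=1}^p b'_j(k)y^{t-j}+e^t .
\end{aligned}\tag{1}
$$

The coefficients are real, and the model in each window is stable. The pairs $(n^t,e^t)$ are centred, Gaussian and independent over time, with a positive definite covariance that may depend on *k*. Let $\sigma_k^2$ be the variance of $n^t$ in window *k*. We scale *x* so that the *weights*

$$w_k=\ell_k\sigma_k^2$$

sum to one. At a constant noise level they are simply the window fractions.

We call (1) a *null model* if all $b_j(k)$ vanish. Its local, average and cumulative Granger causalities from *y* to *x*, computed on the true change-point set with at least *p* lags, are all zero.

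*Static Granger Causality*

Suppose that the change-points are ignored and one model with *q* lags is fitted by least squares. In each window, the process differs from the stationary solution by a geometrically decaying transient. As $T\to\infty$, the sample autocovariances therefore converge in probability to the $\ell$-weighted average of the stationary ones. The residual variance converges to

$$R_1^{[q]}=\min_{\alpha,\alpha'}\sum_{k}\ell_k\,E_k\Big(x^t-\sum_{j=1}^q\alpha_jx^{t-j}-\sum_{j=1}^q\alpha'_jy^{t-j}\Big)^2,$$

where $E_k$ is the stationary expectation for window *k*. Define $R_0^{[q]}$ in the same way with $\alpha'=0$. Both quantities are non-increasing in *q* and at least 1; denote their limits by $R_1$ and $R_0$. The *static Granger causality* with *q* lags, and with the full history, is

$$F^{[q]}=\log\big(R_0^{[q]}/R_1^{[q]}\big),\qquad F=\log(R_0/R_1).$$

*The Ceiling*

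Let $\Gamma_p(w)$ be the supremum of *F* over null models of order *p* with weights *w*, and let $\Gamma_{p,m}$ be its supremum over all weights on *m* windows. A superscript $\perp$ restricts the supremum to models in which $n^t$ and $e^t$ are uncorrelated. Throughout, $s=2\lfloor p/2\rfloor$.

## Results

*First-order Models*

At first order, the artefact is bounded independently of the number of windows (Theorem B1):

$$\Gamma^\perp_{1,2}=\log\frac{1+\sqrt2}{2},\qquad \Gamma^\perp_{1,m}=\log\frac43\quad(m\ge3),\qquad \Gamma_{1,m}=\log2 .\tag{2}$$

With uncorrelated noises, a static causality above $0.288$ thus cannot be explained by any number of windows. The bound is approached by three windows with weights $(0.1,0.8,0.1)$ and coefficients $a_1(k)$ tending to $(-1,0,1)$. The coefficients $(-0.9,0,0.9)$ already allow $F\approx0.174$. For scale, Luo et al. (2012, Table 2) report $0.13$ to $0.15$ for a genuine influence with optimally divided windows.

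*Second-order Models*

Second-order models can oscillate, and each further window can then add to the artefact. For all *m* and all weights (Theorem C1),

$$\Gamma_2(w)=2\operatorname{arccosh}\sum_{k=1}^m\sqrt{w_k},\qquad \Gamma_{2,m}=2\log\big(\sqrt m+\sqrt{m-1}\big).\tag{3}$$

Hence a second-order null model with static causality *F* has

$$m\ge\cosh^2(F/2),$$

and this is best possible. For example, $F=3$ requires at least six windows.

The bound is approached by nearly undamped oscillations, one in each window. The cosines of their frequencies are the equilibrium positions of repelling charges $\sqrt{w_k}$ on $[-1,1]$. For equal weights these are the Gauss–Lobatto nodes.

*A Single Change-point*

For two windows and any order (Theorem C2),

$$\Gamma_p(w_1,w_2)=\sum_{l=1}^p\log\Big(w_1^{1/p}+w_2^{1/p}+2(w_1w_2)^{1/(2p)}\sin\frac{(2l-1)\pi}{2p}\Big).\tag{4}$$

As $w_2\to0$, this is asymptotic to $2w_2^{1/(2p)}/\sin(\pi/2p)$. Short episodes therefore matter far more than their length suggests. At order two, an episode of weight $0.01$ can create $F\approx0.86$.

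*Models of Arbitrary Order*

Theorem D2 gives an explicit function of the weights that approximates $\Gamma_p(w)$ to within $1/(p-1)$ for every even *p*, and gives corresponding bounds for odd *p*. Maximising over the weights, for fixed $p\ge2$ and $m\to\infty$,

$$\Gamma_{p,m}=(s-1)\log m+s\log\frac{2e}{\pi}+(p-s)\log4+\Delta+o(1),\qquad 0\le\Delta\le\frac1{s-1},\tag{5}$$

where $\Delta$ may depend on *p* and *m*. Passing from an even order to the next odd order changes the constant but not the growth rate. The rate is also the same for uncorrelated noises, because

$$\Gamma_p(w)-\log(1+p^2)\le\Gamma_p^\perp(w)\le\Gamma_p(w).\tag{6}$$

Table 1 lists some values.

*Number of Fitted Lags and Genuine Coupling*

With a fixed number *q* of lags, $F^{[q]}$ is bounded over null models with *m* windows exactly when $q\ge sm+2(p-s)$ (Theorem E1). In particular, fitting the true order *p* gives no protection.

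If genuine coupling is allowed, *F* exceeds the cumulative Granger causality by at most $\Gamma_{2p,m}+p\log4$ (Corollary E2). At first order this is less than $\log(16m)$.

*Averaging over Voxels*

Consider *m* mutually independent stationary voxel pairs $(x_k,y_k)$, each obeying a null model of order *p*. The voxel-level Granger causality of Luo et al. (2012) is then zero. Up to scale, the two regional averages have the autocovariances of a pooled recording with $\ell_k=1/m$. Their Granger causality is therefore at most $\Gamma_p(w)$, with $w_k\propto\sigma_k^2$, and this bound is sharp.

The proof of (3) also gives a sharp forecasting inequality. If independent stable AR(2) series have innovation standard deviations $\sigma_k$, then that of their sum satisfies

$$\sigma\le\sum_k\sigma_k+\Big(\sum_{j\ne k}\sigma_j\sigma_k\Big)^{1/2}.$$

## Discussion

*Source of the Artefact*

In the extremal models, *y* is essentially the forecast of *x* that is correct for the current window. The window-wise models have no use for it, but the static model does. Unbounded growth in *m* requires complex roots, since these let different windows dominate different frequency bands. The ceilings are worst cases, approached near the boundary of stability, where long recordings are needed to reach the limit. They are not corrections for sampling error.

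*No Ceiling for Conditional Granger Causality*

It matters that *x* is scalar and that nothing else is conditioned on. Let $\xi$, *n* and $\eta$ be independent standard white noises. In two equal windows, put $x^t=\pm L\xi^{t-1}+n^t$ and $y^t=\pm L\xi^t+\eta^t$, with opposite signs in the two windows. After pooling, $x^t$ is uncorrelated with the past of $(x,\xi)$, whereas $x^t-y^{t-1}$ has variance 2. The static causality from *y* to *x* given $\xi$ is therefore at least $\log((1+L^2)/2)$, which is unbounded in *L*.

*Further Directions*

We have not found the exact ceiling when both $p\ge3$ and $m\ge3$, nor for uncorrelated noises when $p\ge2$. In these cases we have only the two-sided bounds of Theorem D2 and (6). It would also be useful to find the ceiling under a given stability margin.

## Conclusions

Hidden change-points can create Granger causality, but in a full-history fit of two series they can create only a limited amount. The limit is a universal constant at first order, an inverse hyperbolic cosine of the weights at second order, and logarithmic in the number of windows at all higher orders. A static causality above the relevant limit cannot be attributed to change-points alone.

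## Appendix A: Reduction to an extremal problem

Write $z=e^{i\omega}$, and let $\langle\cdot\rangle$ denote the mean over $\omega\in[-\pi,\pi]$. Let $\mathcal A_p$ be the set of real polynomials $A(z)=1-\sum_{j\le p}a_jz^j$ with no zero in the open unit disc. We call *A* *stable* if it also has no zero on the circle. For $A\in\mathcal A_p$ we have $|A|\le2^p$ on the circle and $\langle\log|A|\rangle=0$. Jensen's formula also gives

$$\exp\langle\log(\alpha-\beta\cos\omega)\rangle=\tfrac14\big(\sqrt{\alpha-\beta}+\sqrt{\alpha+\beta}\big)^2,\qquad \alpha\ge|\beta|,\ \alpha>0.\tag{A1}$$

For $A_1,\dots,A_m\in\mathcal A_p$ with coefficients $a_j(k)$, define

$$f=\sum_k\frac{w_k}{|A_k|^2},\qquad J=\langle\log f\rangle,\qquad \bar a=\sum_kw_ka_1(k),\qquad v=\sum_kw_k(a_1(k)-\bar a)^2.$$

Since $f\ge4^{-p}$, Fatou's lemma shows that *J* is lower semicontinuous in the coefficients. Replacing $A_k(z)$ by $A_k(rz)$ and letting $r\uparrow1$, we see that *J* has the same supremum over stable polynomials as over $\mathcal A_p$. The same holds for $J-\log(1+v)$.

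*Lemma A1. With suprema taken over $A_1,\dots,A_m\in\mathcal A_p$,*

$$\Gamma_p(w)=\sup J,\qquad \Gamma_p^\perp(w)=\sup\{J-\log(1+v)\}.$$

*Proof.* In a null model, the pooled spectral density of *x* is *f*. Thus $R_0^{[q]}$ is the minimum of $\langle|h|^2f\rangle$ over real polynomials *h* of degree at most *q* with $h(0)=1$. The Szegő–Kolmogorov formula (Brockwell and Davis, 1991, Section 5.8) states that these minima tend to $\exp\langle\log f\rangle$. Hence $R_0=e^J$.

In window *k*, the residual of any static predictor has the form

$$n^t+(a_1(k)-\alpha_1)n^{t-1}-\alpha_1'e^{t-1}+(\text{a combination of values at times}\le t-2).$$

Therefore $R_1\ge1$. If the noises are uncorrelated, then $R_1\ge1+\min_{\alpha_1}\sum_kw_k(a_1(k)-\alpha_1)^2=1+v$. This proves both upper bounds.

Conversely, fix stable $A_k$, and let $\eta$ be an independent standard white noise. In window *k*, put $\hat x^t=\sum_ja_j(k)x^{t+1-j}$. This is $a_1(k)n^t$ plus a combination of $x^{t-1},\dots,x^{t-p}$. Hence

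$$y^t=\hat x^t+\varepsilon\eta^t$$

defines a null model of order *p*. In every window $x^{t+1}-y^t=n^{t+1}-\varepsilon\eta^t$, so

$$R_1^{[q]}\le1+\varepsilon^2\quad\text{for all }q\ge1.\tag{A2}$$

Similarly,

$$y^t=\hat x^t-\bar ax^t-(a_1(k)-\bar a)n^t+\varepsilon\eta^t$$

defines a null model with $e^t=\varepsilon\eta^t$. Here $x^{t+1}-\bar ax^t-y^t=n^{t+1}+(a_1(k)-\bar a)n^t-\varepsilon\eta^t$, so $R_1\le1+v+\varepsilon^2$. Let $\varepsilon\to0$. □

Since $|a_1(k)|\le p$, we have $v\le p^2$, and (6) follows.

For $\theta\in[0,\pi]$, define

$$B_\theta(z)=1-2z\cos\theta+z^2,\qquad K_\theta(z)=\frac{1-z^2}{B_\theta(z)}=\frac12\Big(\frac{1+e^{i\theta}z}{1-e^{i\theta}z}+\frac{1+e^{-i\theta}z}{1-e^{-i\theta}z}\Big).$$

The function $K_\theta$ has positive real part in the open disc, simple poles at $e^{\pm i\theta}$, and $K_\theta(0)=1$. On the circle,

$$K_\theta=\frac{-i\sin\omega}{\cos\omega-\cos\theta}.\tag{A3}$$

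The next lemma moves all the roots of a window to one frequency. Its argument is the monotonicity step of the EM algorithm (Dempster et al., 1977).

*Lemma A2. For stable $A_1,\dots,A_m\in\mathcal A_p$, there are $\theta_k\in[0,\pi]$ such that J does not decrease when all $A_k$ are replaced by $(1-e^{i\theta_k}z)^p$. If p is even, the same holds for $B_{\theta_k}^{p/2}$, and consequently*

$$\Gamma_p(w)=\sup_{\theta_1,\dots,\theta_m}\Big\langle\log\sum_kw_k|K_{\theta_k}|^p\Big\rangle\qquad(p\text{ even}).\tag{A4}$$

*Proof.* The functions $\mu_k=w_k|A_k|^{-2}/f$ are even in $\omega$, positive, and sum to one. Put

$$\varphi_k(\alpha)=-\langle\mu_k\log|1-\alpha z|^2\rangle.$$

This function is harmonic for $|\alpha|<1$. It is continuous for $|\alpha|\le1$, because $\log|1-\alpha z|$ depends continuously on $\alpha$ in $L^2$, as its Fourier series shows. Also $\varphi_k(\bar\alpha)=\varphi_k(\alpha)$. Its maximum is therefore attained at both points $e^{\pm i\theta_k}$ for some $\theta_k$.

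Write $A_k=\prod_{j=1}^p(1-\alpha_{jk}z)$. Let $\tilde A_k$ be either replacement, and $\tilde J$ the resulting value. By concavity of the logarithm,

$$\tilde J-J=\Big\langle\log\sum_k\mu_k\frac{|A_k|^2}{|\tilde A_k|^2}\Big\rangle\ge\sum_k\Big(p\,\varphi_k(e^{i\theta_k})-\sum_j\varphi_k(\alpha_{jk})\Big)\ge0.$$

Finally, $B_\theta^{p/2}\in\mathcal A_p$ and $\langle\log|1-z^2|\rangle=0$, so Lemma A1 gives (A4). □

## Appendix B: The ceiling at first order

*Theorem B1. The identities (2) hold.*

*Proof.* Let $A_k=1-a(k)z$ with $|a(k)|<1$, so that $v<1$. If $v=0$ then $J=0$, so assume $v>0$.

First, we separate out the variance *v* by a Schur complement step familiar from the theory of Jacobi matrices. Put $D=\operatorname{diag}(a(k))$ and $\mathbf u=(\sqrt{w_k})_k$. Then $f=\|(I-zD)^{-1}\mathbf u\|^2$. In a suitable orthonormal basis beginning with $\mathbf u$,

$$D=\begin{pmatrix}\bar a&\mathbf g^{\mathsf T}\\ \mathbf g&D'\end{pmatrix},\qquad D'=\operatorname{diag}(\lambda_1,\dots,\lambda_{m-1}),\qquad |\lambda_j|<1,\qquad \sum_jg_j^2=v.$$

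Solving the block system gives

$$(I-zD)^{-1}\mathbf u=\frac{\det(I-zD')}{\det(I-zD)}\begin{pmatrix}1\\ z(I-zD')^{-1}\mathbf g\end{pmatrix}.$$

Both determinants have geometric mean one. Hence

$$J=\langle\log(1+G)\rangle,\qquad G(z)=\sum_j\frac{g_j^2}{|1-\lambda_jz|^2}.\tag{B1}$$

The matrices $I\mp D$ are positive definite, so $\sum_jg_j^2/(1\mp\lambda_j)\le1\mp\bar a$. Average these two inequalities, and put $r_j=\lambda_j^2$ and $\nu_j=g_j^2/(1-r_j)$. We obtain

$$\sum_j\nu_j\le1,\qquad \sum_j\nu_j(1-r_j)=v.\tag{B2}$$

Second, we symmetrise. With the Poisson kernel $P_r(z)=(1-r^2)/|1-rz|^2$,

$$\tfrac12\big(G(z)+G(-z)\big)=\sum_j\nu_jP_{r_j}(z^2).$$

The substitutions $z\mapsto-z$ and $z\mapsto z^2$ preserve means. By concavity, $J\le\langle\log(1+\sum_j\nu_jP_{r_j})\rangle$.

Third, we compare this with a single kernel. Put $\rho=1-v$, $\kappa=\sqrt{1-\rho^2}$ and $\vartheta=\rho/(1+\kappa)$. Direct calculation gives

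$$1+P_\rho=(1+\kappa)\frac{|1-\vartheta z|^2}{|1-\rho z|^2},\qquad W:=\frac1{1+P_\rho}=1-\frac\kappa2P_\vartheta .$$

Thus $\langle\log(1+P_\rho)\rangle=\log(1+\kappa)$. Moreover,

$$\psi(r):=\langle P_rW\rangle=1-\frac\kappa2\cdot\frac{1+r\vartheta}{1-r\vartheta}$$

extends to a concave function on $[0,1]$, with $\psi(1)=W(1)>0$. By (B2),

$$\sum_j\nu_j\psi(r_j)\le\sum_j\nu_j\psi(r_j)+\Big(1-\sum_j\nu_j\Big)\psi(1)\le\psi(\rho).$$

The tangent-line bound for the logarithm now gives $J\le\log(1+\kappa)+\sum_j\nu_j\psi(r_j)-\psi(\rho)$. Therefore

$$e^J\le1+\sqrt{1-\rho^2}\le2,\qquad \frac{e^J}{1+v}\le\frac{1+\sqrt{1-\rho^2}}{2-\rho}\le\frac43 .$$

The last inequality is $3\sqrt{1-\rho^2}+4\rho\le5$.

For sharpness, take $a=(-1,0,1)$ and $w=(0.1,0.8,0.1)$. Then $v=1/5$ and $f=\frac85|1-z^2/2|^2/|1-z^2|^2$, so $e^J/(1+v)=4/3$. Splitting a window extends this example to every $m\ge3$.

For $m=2$ there is a single $\lambda$, and (B2) says that $\lambda^2\le1-v$. By (B1) and (A1),

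$$e^J=\tfrac14\Big(\sqrt{(1-\lambda)^2+v}+\sqrt{(1+\lambda)^2+v}\Big)^2.$$

The bracket is even and convex in $\lambda$. It is therefore largest at $\lambda^2=1-v$, which gives $e^J\le1+\sqrt v$. By (A1), equality holds for $a=(1,-1)$, where $v=4w_1w_2$ takes every value in $(0,1]$. The maximum of $(1+\sqrt v)/(1+v)$ is $(1+\sqrt2)/2$, and $v=1$ gives $e^J=2$. Lemma A1 completes the proof. □

## Appendix C: Exact ceilings beyond first order

*Second order, any number of windows.*

The auxiliary function *N* below is the Herglotz transform of a measure with an atom at each pole. Such transforms are standard in Clark's (1972) theory of rank-one perturbations. The equilibrium argument for sharpness goes back to Stieltjes (see Szegő, 1975, Section 6.7).

*Theorem C1. The identities (3) hold.*

*Proof.* Put

$$c_k=\sqrt{w_k},\qquad S=\sum_{k=1}^mc_k>1,\qquad c_0=\sqrt{S^2-1},\qquad K_k=K_{\theta_k}.$$

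By (A4), we must maximise $J=\langle\log\sum_kc_k^2|K_k|^2\rangle$. By lower semicontinuity, we may assume that the $\theta_k$ are distinct. Define

$$N=c_0+\sum_{k=1}^mc_kK_k .$$

Away from its poles, $\operatorname{Re}N\ge c_0$ on the closed disc, with equality on the circle. So *N* is a rational function with no zero in the closed disc and no pole in the open disc. Hence

$$\langle\log|N|\rangle=\log N(0)=\log(S+c_0)=\operatorname{arccosh}S .$$

Next consider

$$Q_k=\frac{K_k}{c_k}-\frac{K_k^2}{N}=\frac{K_k\,(N-c_kK_k)}{c_kN}.$$

At a pole of $K_k$, both $K_k/N$ and $N-c_kK_k$ are regular. At a pole of another $K_j$, both $K_k$ and $(N-c_kK_k)/N$ are regular. Thus $Q_k$ is analytic on the closed disc. On the circle, $K_k$ is purely imaginary, so $\operatorname{Re}Q_k=c_0|K_k|^2/|N|^2$. The mean value property gives

$$c_0\Big\langle\frac{|K_k|^2}{|N|^2}\Big\rangle=Q_k(0)=\frac1{c_k}-\frac1{S+c_0}.$$

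Multiply by $c_k^2$ and sum. Since $1/(S+c_0)=S-c_0$,

$$\Big\langle\frac{\sum_kc_k^2|K_k|^2}{|N|^2}\Big\rangle=\frac{S-(S-c_0)}{c_0}=1.$$

By Jensen's inequality, $J\le\langle\log|N|^2\rangle=2\operatorname{arccosh}S$.

For equality it suffices to make $\sum_kc_k^2|K_k|^2=|N|^2$ on the circle. Write $u=\cos\omega$ and $u_k=\cos\theta_k$. By (A3),

$$|N|^2-\sum_kc_k^2|K_k|^2=c_0^2-(u^2-1)\Psi(u),\qquad \Psi(u)=\sum_{j\ne k}\frac{c_jc_k}{(u-u_j)(u-u_k)},$$

where the sum is over ordered pairs. Choose $-1=u_1<u_2<\dots<u_m=1$ to maximise $\sum_{j<k}c_jc_k\log(u_k-u_j)$. A maximiser exists, because this expression tends to $-\infty$ when two points meet. At each interior point, the derivative vanishes:

$$\sum_{j\ne k}\frac{c_j}{u_k-u_j}=0\qquad(1<k<m).$$

Up to the factor $2c_k$, the left side is the residue of $\Psi$ at $u_k$. So $\Psi$ has at most simple poles, at $\pm1$, and $(u^2-1)\Psi(u)$ is a polynomial. Its limit at infinity is $\sum_{j\ne k}c_jc_k=c_0^2$. It is therefore identically $c_0^2$, as required.

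Finally, $S\le\sqrt m$, with equality for equal weights. □

For equal weights, the polynomial $P(u)=\prod_k(u-u_k)$ has $P''(u_k)=0$ at the interior points, so $(u^2-1)P''=m(m-1)P$. It is thus a multiple of $u^2-1$ times the derivative of the Legendre polynomial of degree $m-1$. Its zeros are the Gauss–Lobatto nodes.

*Two windows, any order.*

*Theorem C2. The identity (4) holds for every $p\ge1$.*

*Proof.* Put $c_k=w_k^{1/(2p)}$ and $\phi_l=(2l-1)\pi/(2p)$. Apply Lemma A2, clear the denominators, and rotate the circle. This gives some $\delta\in[0,\pi)$ with

$$J\le\langle\log(X^{2p}+Y^{2p})\rangle,\qquad X=2c_1\sin\frac\omega2,\qquad Y=2c_2\sin\Big(\frac\omega2+\delta\Big).$$

For real *X* and *Y*, we have $X^{2p}+Y^{2p}=\prod_{l=1}^p|X-e^{i\phi_l}Y|^2$. Also,

$$ie^{i\omega/2}(X-e^{i\phi}Y)=\big(c_1-c_2e^{i(\phi+\delta)}\big)z-\big(c_1-c_2e^{i(\phi-\delta)}\big).$$

When $\sin\phi\sin\delta\ge0$, the coefficient of *z* is at least as large in modulus as the constant term. Jensen's formula then gives

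$$\langle\log(X^{2p}+Y^{2p})\rangle=\sum_{l=1}^p\log\big(c_1^2+c_2^2-2c_1c_2\cos(\phi_l+\delta)\big).$$

Pair $\phi_l$ with $\phi_{p+1-l}=\pi-\phi_l$. The average of the two corresponding values of $-\cos(\phi+\delta)$ is $\sin\phi_l\sin\delta\le\sin\phi_l$. By concavity of the logarithm, the sum is at most the right side of (4). Equality holds for $\delta=\pi/2$, which is realised by the real polynomials $A_1=(1-z)^p$ and $A_2=(1+z)^p$. □

The right side of (4) is concave and symmetric in the weights, so $\Gamma_{p,2}=\Gamma_p(\frac12,\frac12)$.

## Appendix D: The ceiling at arbitrary order

The following lemma is a special case of a classical distribution identity of Boole (1857). We need its explicit level sets.

*Lemma D1. For $\theta\in[0,\pi]$ and $0<\beta<\pi/2$, up to a finite set,*

$$\{\omega\in[0,\pi]:|K_\theta|\ge\cot\beta\}=[\gamma-\beta,\gamma+\beta],\qquad \gamma=\arccos(\cos\theta\cos\beta).$$

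*Every subinterval of $[0,\pi]$ of length $2\beta$ arises from some $\theta$. In particular, for uniform $\omega$, both $|K_\theta|$ and $1/|K_\theta|$ have the density $2/(\pi(1+u^2))$ on $u>0$.*

*Proof.* By (A3), the condition is $|\cos\omega-\cos\theta|\le\tan\beta\sin\omega$. Multiplying by $\cos\beta$ turns it into

$$\cos(\omega+\beta)\le\cos\gamma\le\cos(\omega-\beta).$$

Since $\gamma\in[\beta,\pi-\beta]$, this is equivalent to $|\omega-\gamma|\le\beta$. As $\theta$ runs through $[0,\pi]$, the centre $\gamma$ runs through $[\beta,\pi-\beta]$. The set has relative measure $2\beta/\pi$, which gives the densities. □

For even $s\ge2$, define

$$\operatorname{Ti}(t)=\int_0^t\frac{\arctan u}{u}\,du,\qquad \Lambda_s(w)=s\min_{\tau>0}\Big\{\frac2\pi\sum_k\operatorname{Ti}\big(\tau w_k^{1/s}\big)-\log\tau\Big\}.$$

Differentiating in $\log\tau$ shows that the minimiser is the unique $\tau$ for which the angles $\beta_k=\arctan(\tau w_k^{1/s})$ satisfy

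$$\sum_k\beta_k=\pi/2.\tag{D1}$$

Put $\beta_*=\max_k\beta_k$.

*Theorem D2. For all $p\ge2$, $m\ge2$ and weights w,*

$$\Lambda_s(w)+(p-s)(\log4-2\beta_*)\ \le\ \Gamma_p(w)\ \le\ \Lambda_s(w)+(p-s)\log4+\frac1{s-1}.$$

*The same bounds hold for $\Gamma_{p,m}$, with $\beta_*=\pi/(2m)$ and with $\Lambda_s(w)$ replaced by*

$$\Lambda_{s,m}=\frac{2ms}{\pi}\int_0^{\pi/(2m)}\log\cot u\,du-\log m .$$

*Proof.* First let $p=s$. Put $t_k=\tan\beta_k$ and $Z_k=(t_k|K_{\theta_k}|)^s$. By (A4), we must maximise

$$J=\Big\langle\log\sum_kZ_k\Big\rangle-s\log\tau .$$

Whatever the value of $\theta_k$, Lemma D1 gives

$$\langle\mathbf 1_{Z_k\ge1}\rangle=\frac{2\beta_k}\pi,\qquad \langle\log^+Z_k\rangle=\frac{2s}\pi\int_1^\infty\arctan\frac{t_k}u\,\frac{du}u=\frac{2s}\pi\operatorname{Ti}(t_k),$$

and, using $t/(1+t^2)\le\arctan t$,

$$\langle Z_k\mathbf 1_{Z_k<1}\rangle=\frac2\pi\int_1^\infty u^{-s}\frac{t_k\,du}{1+t_k^2u^2}\le\frac{2\beta_k}{\pi(s-1)}.$$

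Let $\chi(Z)=Z$ for $Z<1$ and $\chi(Z)=1+\log Z$ for $Z\ge1$. This function is concave with $\chi(0)=0$, hence subadditive, and it dominates $1+\log Z$. Therefore

$$1+\log\sum_kZ_k\le\sum_k\big(\mathbf 1_{Z_k\ge1}+\log^+Z_k+Z_k\mathbf 1_{Z_k<1}\big).$$

Taking means and using (D1) gives $J\le\Lambda_s(w)+1/(s-1)$.

For the lower bound, (D1) allows us to tile $[0,\pi]$ by intervals $I_k$ of lengths $2\beta_k$. By Lemma D1, we can choose $\theta_k$ so that $\{Z_k\ge1\}\cap[0,\pi]=I_k$. Then $\log\sum_kZ_k\ge\sum_k\log^+Z_k$ almost everywhere, and so $J\ge\Lambda_s(w)$.

Now let $p=s+1$. Every $A_k\in\mathcal A_p$ factors as

$$A_k=(1-\lambda_kz)\tilde A_k,\qquad \lambda_k\in[-1,1],\quad \tilde A_k\in\mathcal A_s.\tag{D2}$$

For real $\lambda$,

$$|1-\lambda z|^2=\sin^2\omega+(\cos\omega-\lambda)^2.\tag{D3}$$

Since $\langle\log\sin^2\omega\rangle=-\log4$, it follows that $\Gamma_p(w)\le\Gamma_s(w)+\log4$.

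For the lower bound, keep the tiling above and let $\gamma_k$ be the centre of $I_k$. Take $A_k=(1-z\cos\gamma_k)B_{\theta_k}^{s/2}$. On $I_k$, (D3) gives $|1-z\cos\gamma_k|^2\le\sin^2\omega+\beta_*^2$. Retaining only the *k*th term of *f* on $I_k$, and using (A1),

$$J\ge\Lambda_s(w)-\langle\log(\sin^2\omega+\beta_*^2)\rangle=\Lambda_s(w)+\log4-2\operatorname{arsinh}\beta_* .$$

It remains to note that $\operatorname{arsinh}\beta_*\le\beta_*$.

Finally, Ti is increasing and concave. So $\Lambda_s$ is a minimum of concave symmetric functions of *w*, and is largest at equal weights. There $\beta_k=\pi/(2m)$ and $\tau=m^{1/s}\tan(\pi/2m)$. The identity $\operatorname{Ti}(\tan\beta)=\beta\log\tan\beta+\int_0^\beta\log\cot u\,du$ then gives $\Lambda_{s,m}$. □

Since $\log\cot u=-\log u+O(u^2)$, we have $\Lambda_{s,m}=(s-1)\log m+s\log(2e/\pi)+O(s/m^2)$. This proves (5).

## Appendix E: Finitely many lags and genuine coupling

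*Theorem E1. Let $p,q\ge1$, fix weights on $m\ge2$ windows, and put $q_*=sm+2(p-s)$. Then $F^{[q]}$ is bounded over null models of order p if and only if $q\ge q_*$.*

*Proof.* Let $q\ge q_*$. For odd *p*, take $\tilde A_k$ from (D2); for even *p*, put $\tilde A_k=A_k$. The polynomial

$$h=(1-z^2)^{p-s}\prod_k\tilde A_k$$

has degree at most $q_*$, and $h(0)=1$. By (D3), $|1-z^2|\le2|1-\lambda z|$ on the circle. Hence $|h/A_k|\le2^{p-s+s(m-1)}$ for every *k*, and $R_0^{[q]}\le4^{p-s+s(m-1)}$. Since $R_1^{[q]}\ge1$, the causality is bounded.

Let $q<q_*$. Choose $A_k\in\mathcal A_p$ that together have $q_*$ distinct zeros on the circle: $sm$ non-real zeros and, for odd *p*, the zeros $\pm1$. Use the models in (A2), with polynomials $A_k(rz)$ and $\varepsilon=1$.

Suppose that $R_0^{[q]}$ stayed bounded along a sequence $r\uparrow1$. Since $f\ge4^{-p}$, the optimal polynomials would have bounded coefficients. A subsequence would converge to some *h* of degree at most *q* with $h(0)=1$. By Fatou's lemma, $\langle|h/A_k|^2\rangle<\infty$ for every *k*. Then *h* would vanish at all $q_*$ zeros, which is impossible. Thus $R_0^{[q]}\to\infty$, while $R_1^{[q]}\le2$. □

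Now allow the coefficients $b_j(k)$ in (1) to be arbitrary. Let $\tilde\sigma_k^2$ be the error variance of predicting *x* from its own full past in window *k*. The cumulative Granger causality on the true change-point set, with full histories, is

$$F^{(c)}=\log\frac{\sum_k\ell_k\tilde\sigma_k^2}{\sum_k\ell_k\sigma_k^2}.$$

*Corollary E2. Every model (1) satisfies $F\le F^{(c)}+\Gamma_{2p,m}+p\log4$.*

*Proof.* By Cramer's rule and the Fejér–Riesz theorem, the spectral density of *x* in window *k* is $\tilde\sigma_k^2|M_k|^2/|A_k|^2$, with $M_k\in\mathcal A_p$ and $A_k\in\mathcal A_{2p}$. Use $|M_k|^2\le4^p$, and apply Lemma A1 with weights proportional to $\ell_k\tilde\sigma_k^2$. This gives

$$\log R_0\le p\log4+\log\sum_k\ell_k\tilde\sigma_k^2+\Gamma_{2p,m}.$$

As before, $R_1\ge\sum_k\ell_k\sigma_k^2$. □

## References

Ambrus, G., Ball, K.M., Erdélyi, T., 2013. Chebyshev constants for the unit circle. Bulletin of the London Mathematical Society 45, 236-248.

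Anderson, B.D.O., Deistler, M., Dufour, J.-M., 2019. On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. Journal of Time Series Analysis 40, 102-123.

Boole, G., 1857. On the comparison of transcendents, with certain applications to the theory of definite integrals. Philosophical Transactions of the Royal Society of London 147, 745-803.

Boyd, D.W., 1992. Two sharp inequalities for the norm of a factor of a polynomial. Mathematika 39, 341-349.

Brockwell, P.J., Davis, R.A., 1991. Time Series: Theory and Methods, 2nd ed. Springer, New York.

Clark, D.N., 1972. One dimensional perturbations of restricted shifts. Journal d'Analyse Mathématique 25, 169-191.

Cornfield, J., Haenszel, W., Hammond, E.C., Lilienfeld, A.M., Shimkin, M.B., Wynder, E.L., 1959. Smoking and lung cancer: recent evidence and a discussion of some questions. Journal of the National Cancer Institute 22, 173-203.

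Dempster, A.P., Laird, N.M., Rubin, D.B., 1977. Maximum likelihood from incomplete data via the EM algorithm. Journal of the Royal Statistical Society B 39, 1-38.

Elvira, V., 2026. From Granger causality to causal structure in dynamical systems. arXiv:2611.12755.

Forni, M., Lippi, M., 1997. Aggregation and the Microfoundations of Dynamic Macroeconomics. Oxford University Press, Oxford.

Geweke, J., 1982. Measurement of linear dependence and feedback between multiple time series. Journal of the American Statistical Association 77, 304-313.

Granger, C.W.J., 1969. Investigating causal relations by econometric models and cross-spectral methods. Econometrica 37, 424-438.

Luo, Q., Lu, W., Cheng, W., Valdes-Sosa, P.A., Wen, X., Ding, M., Feng, J., 2012. Spatio-temporal Granger causality: a new framework. arXiv:1210.3889.

Lütkepohl, H., 1984. Linear transformations of vector ARMA processes. Journal of Econometrics 26, 283-293.

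Solo, V., 2015. State space methods for Granger-Geweke causality measures. arXiv:1501.04663.

Szegő, G., 1975. Orthogonal Polynomials, 4th ed. American Mathematical Society, Providence.

Tiao, G.C., Guttman, I., 1980. Forecasting contemporal aggregates of multiple time series. Journal of Econometrics 12, 219-230.

## Tables

**Table 1. Largest static Granger causality in null models with *m* windows.** Single entries are exact values, rounded. Intervals are the bounds of Theorem D2.

| Model | $m=2$ | $m=3$ | $m=10$ |
|---|---|---|---|
| Order 1, uncorrelated noises | 0.188 | 0.288 | 0.288 |
| Order 1 | 0.693 | 0.693 | 0.693 |
| Order 2 | 1.763 | 2.292 | 3.637 |
| Order 4 | 4.036 | [5.36, 5.70] | [9.09, 9.43] |
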